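# Learning Coalition Structures without Knowing the Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Ling and Fang showed that an auctioneer can learn which of $n$ bidders collude from $(4.16+o(1))\,n\log_2 n$ second-price auctions with random valuations, observing only whether truthful bidding is an equilibrium. Their auctioneer knows every valuation before setting reserve prices. We ask how much of this knowledge is needed. If she is told only the name of the highest-value bidder, then $(1+o(1))\,n\log_2 n$ auctions suffice. This matches the counting lower bound, including its constant. If she is told the name only after the auction, then $(2.78+o(1))\,n\log_2 n$ auctions suffice. If she receives a signal with $K\le n$ possible values, the optimal number of auctions is $\Theta(n^2\log n/K)$. In particular, it is $\Theta(n^2\log n)$ when she is told nothing about the valuations.

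## 1 Introduction

Bidders who collude respond to reserve prices differently from bidders who do not. Suppose the bidder who values an item most faces a prohibitive reserve while her accomplice faces none. The pair then gains by letting the accomplice buy the item. Xu, Ling and Fang (2024) turned this effect into a method for *Coalition Structure Learning* (CSL). In their auction variant, AuctionCSL, the auctioneer cannot choose the valuations, but she sees all of them before choosing the reserves.

This is a strong assumption, since an auctioneer who knew the valuations would have little reason to hold an auction. It is therefore natural to ask: **what must the auctioneer know about the valuations, and when must she know it?**

We keep the rest of their model. The agents $N=\{1,\dots,n\}$ are partitioned into coalitions by an unknown structure $\mathcal S^*$, and $[i]$ denotes the coalition of $i$. Each auction has fresh values $\mathbf v\sim\mathcal U[0,1]^n$ and reserves $\mathbf r$ chosen by the auctioneer. The agent with the highest bid may buy the item at the larger of her own reserve and the highest other bid. A coalition acts as one player and gives the item to the member who values it most.

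The auctioneer observes one bit. We call an auction **positive** if truthful bidding is *not* a Nash Equilibrium. We call the agent with the highest value the **top bidder**, and we consider three kinds of side information.

- **Foresight.** The top bidder is named before the reserves are set.
- **Hindsight.** The top bidder is named after the auction.
- **$K$-signals.** Before each auction, the auctioneer picks a measurable map $\sigma:[0,1]^n\to\{1,\dots,K\}$. She is told $\sigma(\mathbf v)$ and then sets the reserves.

An algorithm *solves* the problem if, for every $\mathcal S^*$, it outputs $\mathcal S^*$ with probability at least $3/4$. It is *exact* if this probability is $1$. Its *sample complexity* is its expected number of auctions on the worst $\mathcal S^*$.

Our contributions are as follows. **(1).** With foresight, we give an exact algorithm whose leading constant is optimal (Theorem 3.2). Thus, to first order, auctions with uncontrolled valuations are as informative as freely designed games. **(2).** With hindsight, we give an exact algorithm that still improves on the best bound known with full information (Theorem 4.1). **(3).** With $K$-signals, we prove matching upper and lower bounds for every $K\le n$ (Theorems 5.1 and 5.2). Up to constants, each bit of side information halves the number of auctions. Table 1 summarizes the results.

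| Side information | Sample complexity | Source |
|---|---|---|
| All values, in advance | at least $(1-o(1))\,n\log_2 n$, if exact | Xu, Ling and Fang; Section 3.1 |
| All values, in advance | at most $(4.16+o(1))\,n\log_2 n$ | Xu, Ling and Fang |
| Foresight | $(1+o(1))\,n\log_2 n$ | Section 3 |
| Hindsight | at most $(2.78+o(1))\,n\log_2 n$ | Section 4 |
| $K$-signals, $1\le K\le n$ | $\Theta(n^2\log n/K)$ | Section 5 |

*Table 1: Summary of results.*

## 2 Related Work

The closest work is that of Xu, Ling and Fang (2024). They obtain $n\log_2 n+3n$ when the learner designs the games or the valuations. For random valuations their AuctionIG algorithm has constant $4.16$, which to our knowledge has not been improved. Xu, Feng and Fang (2025) observe one bit per agent and design the valuations. Their auctions also use reserves $0$ and $1$, and they also identify agents by tests against one representative per coalition. In work on learning partitions from queries (Black, Mazumdar and Saha 2025; Chakrabarty, Dudeja and Saulpic 2026), the learner chooses the whole query. Here chance chooses the agent whom each query concerns.

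We borrow several techniques. Naming a pair by its first differing bit goes back to Cole and Vishkin (1986). Counting alternating cycles is standard for planted matchings (Ding, Wu, Xu and Yang 2023). Our scheduling rule is two-choice allocation on a path (Kenthapadi and Panigrahy 2006), and exponential potentials for such processes appear in Peres, Talwar and Wieder (2015). What we need, and prove, is a lower-tail bound with a sharp exponential rate. Section 4 builds on leader election by coin flipping (Prodinger 1993). The lower bound in Section 5 adapts Blanc's (2023) bound on the information leaked by subsampling queries.

## 3 AuctionCSL with Foresight

### 3.1 Lower Bound of Sample Complexity

The counting bound of Xu, Ling and Fang also holds in expectation.

**Theorem 3.1.** *Even when all values are known in advance, every exact algorithm has sample complexity at least $n\log_2 n-O(n\log\log n)$.*

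**Proof of Theorem 3.1:** Fix the algorithm's coins and the sequence of valuations. Almost surely, the answer strings for the different structures form a prefix-free code. Their average length is therefore at least the base-two logarithm of the Bell number, which is $n\log_2n-O(n\log\log n)$. ∎

### 3.2 Group Testing via Value-Free Gadgets

**Definition 3.1.** For $T\subseteq N$, the gadget $\mathcal A(T)$ is the auction with reserve $0$ on $T$ and reserve $1$ elsewhere.

**Lemma 3.1.** *Let $x$ be the top bidder. The following hold almost surely.*

*(a) For any reserves, whether the auction is positive depends only on $\mathbf v$, $\mathbf r$ and $[x]$.*

*(b) If $x\notin T$, then $\mathcal A(T)$ is positive if and only if $[x]\cap T\ne\varnothing$.*

*(c) If $x\in T$, then $\mathcal A(T)$ is positive if and only if the agent with the second-highest value is in $[x]$.*

**Proof of Lemma 3.1:** Any other coalition must pay at least $v_x$ to win, so it cannot gain. Let $v'$ be the second-highest value, and let $v''$ be the highest value outside $[x]$, or $0$ if there is none. Truthful bidding gives $[x]$ utility $(v_x-\max\{r_x,v'\})^+$. Its best response gives $(v_x-\max\{\min_{i\in[x]}r_i,v''\})^+$. Comparing the two proves all three parts. ∎

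Thus each auction gives a uniformly random agent $x$ a **turn**. With foresight, the auctioneer can use it to **test** any $T\subseteq N\setminus\{x\}$, learning whether $T$ meets $[x]$. We describe these choices as if $x$ made them.

The difficulty is that turns are distributed unevenly. After $n\log_2 n$ auctions, polynomially many agents have had fewer than $\frac12\log_2 n$ turns. Others must do their work, without yet knowing who their coalition-mates are.

### 3.3 From Coalitions to Matchings

Let $L=\lceil\log_2n\rceil$, and identify agent $i$ with the $L$-bit expansion of $i-1$.

**Definition 3.2.** A **link** is a pair $x<y$ of consecutive members of a coalition. Its endpoints are **partners**, and its **tag** is their longest common prefix. Let $A_w$ and $B_w$ be the sets of smaller and larger endpoints of the links with tag $w$.

The links of a coalition form a path, so it suffices to learn the links.

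**Lemma 3.2.** *(a) An agent can determine which links she has, and their tags, in $q_0=2\lceil\log_2(L+1)\rceil$ turns.*

*(b) The links with tag $w$ form a perfect matching between $A_w$ and $B_w$. An agent on either side has exactly one coalition-mate on the other side.*

**Proof of Lemma 3.2:** (a) Among the larger members of $[x]$, the next one shares the longest prefix with $x$. So testing the agents $y>x$ who share the first $d$ bits of $x$ reveals whether $x$ has a link upward with a tag of length at least $d$. Binary search decides among the $L+1$ possibilities. The downward link is symmetric.

(b) Suppose $x<y$ is a link with tag $w$. Then $x$ is the largest member of the coalition beginning with $w0$, and $y$ is the smallest beginning with $w1$. Hence each coalition has at most one link with tag $w$. ∎

An agent is **registered** once she has completed (a). We work in rounds. For an endpoint $x$ of a link $e$ with tag $w$, her **pool** consists of the agents on the opposite side of $(A_w,B_w)$ who were registered when the round began. By (b), the pool contains no coalition-mate of $x$ other than her partner.

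One test of the pool therefore tells $x$ whether her partner is in it. If so, she can ask any yes-or-no question about the partner by testing the pool members for whom the answer is yes.

In particular, $x$ can **probe** $e$. She tosses a fresh fair coin for every agent in $N$ and learns her partner's coin with one test. She then **rules out**, for this link, every agent whose coin differs. Her **counter** $c(x,e)$ is the number of probes she has made on $e$. The **load** of $e=(x,y)$ is
$$p(e)=c(x,e)+c(y,e).$$

Let $H_w$ join $x\in A_w$ to $y\in B_w$ if neither has ruled out the other for the link with tag $w$. True links are always edges of $H_w$.

### 3.4 The Balanced Linking Algorithm

Our algorithm lets each agent work on whichever of her links is behind. Set
$$\varepsilon=1/\lceil L^{1/5}\rceil,\qquad g=\varepsilon^{-2},\qquad R=\lceil(1+12\varepsilon)L/g\rceil,\qquad q=2+2\lceil\log_2(gR+1)\rceil .$$

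> **Algorithm 1: Balanced Linking**
>
> 1. Play $R$ rounds, each with an independent $\mathrm{Poisson}(ng)$ number of auctions. Every agent spends her first $q_0$ turns registering.
> 2. In each round, an agent who was registered when the round began does the following.
>    - She uses her first $q$ turns to check whether her partners are in her pools, and to read their start-of-round counters bit by bit.
>    - If all her partners are in her pools, she uses her next $g$ turns to probe her link with the smaller start-of-round load, breaking ties downward.
> 3. All other turns are discarded.
> 4. If every agent is registered and every $H_w$ has a unique perfect matching, **return** the connected components of the union of these matchings. Otherwise, restart.

Counters never exceed $gR$, so $q$ turns suffice for reading them. The analysis rests on two lemmas.

**Lemma 3.3.** *The probability that some $H_w$ has a second perfect matching is at most $2\sum_e\mathbb E\,2^{-p(e)}$.*

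**Proof of Lemma 3.3:** Condition on the sequence of top bidders in each round. This determines all counters, because the results of probes never affect the schedule. Condition also on the partner's coin in every probe.

Suppose $x\in A_w$ and $y\in B_w$ lie on different links $e$ and $f$ with tag $w$. Then $xy$ is an edge of $H_w$ with probability $2^{-c(x,e)-c(y,f)}$, independently over such pairs.

A second perfect matching yields an alternating cycle through distinct links $e_1,\dots,e_j$ with $j\ge2$. A given such cycle is present with probability $\prod_i2^{-p(e_i)}$. Writing $Y=\sum_e2^{-p(e)}$, the conditional probability of failure is at most $\min\{1,\sum_{j\ge2}Y^j\}\le2Y$. ∎

**Lemma 3.4.** *For all sufficiently large $n$, every $\mathcal S^*$ and every link $e$, the final load satisfies $\mathbb E\,2^{-p(e)}\le2^{-(1+2\varepsilon)L}$.*

We prove Lemma 3.4 in Appendix A.1. Balancing is what gives the constant $1$. If agents split their turns at random, an interior link would have a Poisson load with mean about $t/n$ after $t$ auctions. Then $\mathbb E\,2^{-p(e)}\approx e^{-t/2n}$, which reaches $1/n$ only at $t\approx1.39\,n\log_2n$. Under balancing, a stretch of $j$ lagging links receives the work of $j+1$ agents. The extra agent compensates for the fluctuations, because $(j+1)(1-2^{-1/j})>\ln2$ for every $j$.

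**Theorem 3.2.** *With foresight, Balanced Linking is exact and has sample complexity at most $n\log_2n+O(n\log^{4/5}n)$.*

**Proof of Theorem 3.2:** The true links form a perfect matching of each $H_w$, so any output is correct. For $\lambda\ge0$,
$$\Pr[\mathrm{Poisson}(\lambda)<q_0]\le e^{-\lambda}(1+\lambda)^{q_0}.\tag{1}$$
Since $L\le gR=O(L)$, some agent ends unregistered with probability at most $2^Le^{-L}2^{O(\log^2L)}=2^{-\Omega(L)}$.

There are fewer than $2^L$ links. By Lemmas 3.3 and 3.4, uniqueness fails with probability at most $2\cdot2^{-2\varepsilon L}$. So an attempt fails with probability $o(\varepsilon)$. An attempt uses $ngR=nL+O(n\varepsilon L)$ auctions in expectation, and Wald's identity completes the proof. ∎

The algorithm runs in expected polynomial time, since uniqueness of a perfect matching is checked by searching for an alternating cycle.

## 4 AuctionCSL with Hindsight

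The auctioneer must now choose $T$ before knowing whose turn it is. She elects a leader in each coalition and uses the same auctions to attach the other agents to their leaders.

> **Algorithm 2: Knockout**
>
> 1. Mark all agents *active*, and let $t_0=\lceil4n\ln n+4n\ln\ln n\rceil$.
> 2. For $t=1,\dots,t_0$, run $\mathcal A(T_t)$ for a uniformly random subset $T_t$ of the active agents. Let $x_t$ be the top bidder. If $x_t$ is active, $x_t\notin T_t$ and the auction is positive, deactivate $x_t$.
> 3. Call two agents *separated* if, in some auction, one was the top bidder and outside $T_t$ while the other was in $T_t$. Restart unless every two agents who are still active are separated.
> 4. Start one group for each active agent. Process the other agents in reverse order of deactivation. A group $\Gamma$ *fits* $x$ if each auction $t$ after her deactivation with $x_t=x$ was positive exactly when $\Gamma\cap T_t\neq\varnothing$. If exactly one group fits $x$, add her to it. Otherwise, restart.
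> 5. **Return** the groups.

**Theorem 4.1.** *With hindsight, Knockout is exact and has sample complexity at most*
$$4n\ln n+O(n\log\log n)\le(2.78+o(1))\,n\log_2n .$$

The proof is in Appendix A.2. The reverse order in Line 4 is what lets the two tasks share auctions. When $x$ is processed, every agent who could have affected her later tests has already been placed.

## 5 AuctionCSL with Coarse Signals

### 5.1 Lower Bound of Sample Complexity

Counting answers gives no bound beyond order $n\log n$. We show that an auction with a $K$-signal reveals only $O(K/n)$ bits on average, once a constant fraction of the structure has been given away.

**Theorem 5.1.** *Every algorithm that solves AuctionCSL with $K$-signals has sample complexity $\Omega(n^2\log n/K)$. This holds for arbitrary adaptive signals and reserves, even if all coalitions have size at most two.*

**Proof of Theorem 5.1:** Let $\mathcal S^*$ pair the first $\lfloor n/2\rfloor$ agents with the next $\lfloor n/2\rfloor$ uniformly at random, leaving a singleton if $n$ is odd. Stop the algorithm after four times its sample complexity, and fix its coins. This gives a deterministic algorithm that uses $t$ auctions and succeeds with probability at least $1/2$.

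Let $O_j$ consist of the signal and the answer in auction $j$, so that it has $2K$ possible values. Measuring information in nats, Fano's inequality gives
$$I(\mathcal S^*;O_{\le t})\ge\tfrac12\ln(\lfloor n/2\rfloor!)-\ln2=(\tfrac14-o(1))\,n\ln n.$$

Let $h=\lfloor n/8\rfloor$. Draw $h$ uniform agents, independently of one another and of the run. Let $Z=(Z_1,\dots,Z_h)$ list each of them together with her coalition. The algorithm does not see $Z$. The drawn agents are independent of $\mathcal S^*$ and each has at most $n$ possible coalitions, so $I(\mathcal S^*;Z)\le h\ln n$.

By Lemma 3.1(a), the history $O_{<j}$ determines the law $Q(\cdot\mid z)$ of $O_j$ given the pair $z=(x,[x])$ for the top bidder $x$. Given $\mathcal S^*$ and $O_{<j}$, the $Z_i$ remain independent and identically distributed, and $O_j$ has law $P=\mathbb E\,Q(\cdot\mid Z_1)$. Define
$$\widehat P(o)=\frac{1+\sum_{i=1}^hQ(o\mid Z_i)}{h+2K},$$
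which is a distribution depending only on $Z$ and $O_{<j}$.

Replace each $Q(o\mid Z_i)$ by a Bernoulli variable with that mean. By Jensen's inequality, whenever $P(o)>0$,
$$\mathbb E\Big[\frac1{\widehat P(o)}\,\Big|\,\mathcal S^*,O_{<j}\Big]\le\mathbb E\,\frac{h+2K}{1+\mathrm{Bin}(h,P(o))}\le\frac{h+2K}{(h+1)P(o)}.$$
Bounding KL divergence by $\chi^2$ divergence, we get
$$I(\mathcal S^*;O_j\mid Z,O_{<j})\le\mathbb E\,\mathrm{KL}(P\|\widehat P)\le\mathbb E\sum_o\frac{P(o)^2}{\widehat P(o)}-1\le\frac{2K-1}{h+1}.$$
The chain rule now gives $I(\mathcal S^*;O_{\le t})\le h\ln n+t(2K-1)/(h+1)$. Hence
$$t\ge(1-o(1))\frac{n^2\ln n}{64(2K-1)}.\qquad∎$$

### 5.2 Matching Algorithms

**Theorem 5.2.** *For $1\le K\le n$, AuctionCSL with $K$-signals can be solved with sample complexity $O(n^2\log n/K)$.*

For $K\ge2$, draw a fresh uniformly random list of $K-1$ agents before each auction. Let the signal name the top bidder if she is on the list, and discard the auction otherwise. An auction is kept with probability $(K-1)/n$, independently of $\mathbf v$. Running Balanced Linking on the kept auctions takes at most $(1+o(1))\,n^2\log_2n/(K-1)$ auctions in expectation.

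For $K=1$, the auctioneer never learns whose turn it was. She instead estimates coalition sizes and then looks for pairwise correlations.

> **Algorithm 3: Correlation Testing**
>
> 1. For each $i$, run $\mathcal A(\{i\})$ a total of $\lceil24(n-1)\ln n\rceil$ times. Let $\hat k_i$ be $1$ plus $n-1$ times the fraction of positive auctions. Let $a_i=1/(4\hat k_i)$.
> 2. Run $\lceil10^4n^2\ln n\rceil$ auctions $\mathcal A(T)$. In each, put every $i$ in $T$ independently with probability $a_i$. Let $\beta_i=\mathbb I[i\in T]$, and let $Y$ indicate that the auction is positive.
> 3. Join $i$ and $j$ if the average of $Y(\beta_i-a_i)(\beta_j-a_j)$ is below $-\sqrt{a_ia_j}/(32n)$. **Return** the connected components.

Appendix A.3 shows that this algorithm errs with probability at most $3/n$, which completes the proof of Theorem 5.2.

## 6 Conclusion and Discussion

To first order, the only thing an auctioneer needs to know about the valuations is who has the highest one. With that name in advance she attains the counting bound. Receiving it late costs at most a constant factor, and receiving no side information costs a factor of order $n$.

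Our results are asymptotic, and we have run no experiments. The lower-order term of Balanced Linking is large, so we make no claim about its performance for small $n$. We also treat the side information as reliable, whereas a deviating coalition could disguise its top bidder in the bids. We leave open (i) whether the optimal constant with hindsight exceeds $1$, (ii) the optimal constants with $K$-signals, and (iii) the case in which some agents are much more likely than others to be the top bidder.

## A Missing Proofs in Sections 3 to 5

### A.1 Proof of Lemma 3.4

Number the links of the coalition of $e$ by consecutive integers along its path, giving $e$ the number $0$. Let $M=2g/\varepsilon$, and define the potential
$$\Phi=\sum_f(1-\varepsilon)^{|f|}\,2^{-p(f)/M}.$$
At all times, $2^{-p(e)}\le\Phi^M$ and $\Phi\le2/\varepsilon$.

Call an agent *near* if she is an endpoint of a link $f$ with $|f|\le L$. The near agents and their partners number at most $2L+4$. Let $\tau$ be the number of rounds after which they are all registered, or $R$ if this does not happen earlier.

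Consider a round after the first $\tau$, and condition on the past. Let $\Phi$ and $\Phi'$ be the potentials before and after this round. We claim that
$$\mathbb E\big[(\Phi'/\Phi)^M\big]\le2^{-(1-9\varepsilon)g}.\tag{2}$$

Let $\pi_f$ be the fraction of $\Phi$ contributed by link $f$. For each member $x$ of the coalition, let $\mu_x$ be the largest $\pi_f$ over her links. Then $\sum_x\mu_x\le2$. Put $\varphi(u)=1-2^{-u}$. This function is increasing, and on $[0,1]$ it satisfies
$$\max\{u/2,\ u\ln2-u^2/4\}\le\varphi(u)\le u\ln2.$$

**Step 1: the extra agent.** Let $f^*$ maximize $\pi_f$, and write $\pi^*=\pi_{f^*}$. Assign both endpoints of $f^*$ to $f^*$, and assign every other member to her link pointing toward $f^*$. Then $f^*$ receives two agents and every other link receives one. Since $\sum_f\pi_f^2\le\pi^*$,
$$\sum_x\varphi(\mu_x)\ge\sum_f\varphi(\pi_f)+\varphi(\pi^*)\ge\ln2-\frac{\pi^*}4+\frac{\pi^*}2\ge\ln2.$$

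**Step 2: distant agents are negligible.** We have $p(e)\le2gR=\varepsilon MR$, so $\pi_f\le(1-\varepsilon)^{|f|}2^{\varepsilon R}$. For large $n$ we have $R\le L/2$, and so
$$\sum_{x\text{ not near}}\mu_x\le2\sum_{|f|>L}\pi_f\le\frac4\varepsilon e^{-\varepsilon L/2}\le\varepsilon.$$
Together with Step 1, this gives
$$\sum_{x\text{ near}}\varphi(\mu_x)\ge\ln2-\varepsilon.\tag{3}$$

**Step 3: the effect of one round.** The numbers of turns $X_x$ in this round are independent $\mathrm{Poisson}(g)$ variables. A near agent makes $W_x=\min\{g,(X_x-q)^+\}$ probes on her less loaded link $f$. The weights $(1-\varepsilon)^{|f|}$ of adjacent links differ by a factor $1-\varepsilon$, so $\pi_f\ge(1-\varepsilon)\mu_x$.

Each link $f$ gains a load $\Delta_f\le2g=\varepsilon M$. For $0\le u\le\varepsilon$ we have $2^{-u}\le1-(1-\varepsilon)u\ln2$. Therefore
$$\Big(\frac{\Phi'}\Phi\Big)^M=\Big(\sum_f\pi_f2^{-\Delta_f/M}\Big)^M\le2^{-(1-\varepsilon)\sum_f\pi_f\Delta_f}\le2^{-(1-2\varepsilon)\sum_{x\text{ near}}\mu_xW_x}.$$
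Using $\min\{X_x,g\}-q\le W_x\le g$ and $\sum_x\mu_x\le2$, we obtain
$$(\Phi'/\Phi)^M\le2^{4\varepsilon g+2q}\prod_{x\text{ near}}2^{-\mu_x\min\{X_x,g\}}.\tag{4}$$

Let $X\sim\mathrm{Poisson}(g)$ and $\mu\in[0,1]$. Then $\mathbb E\,2^{-\mu X}=e^{-g\varphi(\mu)}\ge2^{-\mu g}$, and $\mathbb E(X-g)^+\le\sqrt g=\varepsilon g$. Hence
$$\mathbb E\,2^{-\mu\min\{X,g\}}\le\mathbb E\,2^{-\mu X}+2^{-\mu g}\mu\,\mathbb E(X-g)^+\le e^{-g\varphi(\mu)+\mu\varepsilon g}.$$
By independence and (3), the expectation of (4) is at most $2^{4\varepsilon g+2q}\cdot2^{-g}e^{3\varepsilon g}$. We have $4+3/\ln2<8.4$, while $q=O(\log L)$ and $\varepsilon g\ge L^{1/5}$. This proves (2) for large $n$.

**Step 4: waiting for registration.** By (1) and a union bound, for $0\le s\le R$,
$$\Pr[\tau=s]\le2^{O(\log^2L)}e^{-g(s-1)}.$$
On the event $\tau=s$, apply (2) to each of the last $R-s$ rounds. Since $2^{gs}\le e^{gs}$,
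$$\begin{aligned}\mathbb E\,2^{-p(e)}&\le(2/\varepsilon)^M\sum_{s=0}^R\Pr[\tau=s]\,2^{-(1-9\varepsilon)g(R-s)}\\&\le(2/\varepsilon)^M(R+1)\,e^g\,2^{O(\log^2L)}\cdot2^{-(1-9\varepsilon)gR}.\end{aligned}$$
The factors before the last one multiply to $2^{O(L^{3/5}\log L)}=2^{o(\varepsilon L)}$. Finally, $(1-9\varepsilon)gR\ge(1+3\varepsilon-108\varepsilon^2)L$, and the lemma follows. ∎

### A.2 Proof of Theorem 4.1

**Correctness.** An agent is deactivated only when an active coalition-mate is in $T_t$. So every coalition always has an active member. If two agents remain active and are separated, then the separating auction was negative, and they lie in different coalitions. Thus, if Line 3 passes, each coalition has exactly one active member.

We argue by induction that, when $x$ is processed, the groups are the coalitions restricted to the agents who were active just after her deactivation. Every later $T_t$ consists of such agents. By Lemma 3.1(b), the group of her own coalition fits $x$. Hence a unique fit is correct, and the induction continues.

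**Speed of the election.** Put $\theta=1-1/(2n)$. Let $D_s$ be the number of active agents after $s$ auctions minus the number of coalitions. In each auction, a coalition with $j$ active members loses one with probability
$$\frac jn\cdot\frac12\,(1-2^{1-j})\ge\frac{j-1}{2n}.$$
Therefore $\mathbb E D_s\le n\theta^s$.

**Failure in Line 3.** While two agents are both active, each auction separates them with probability $1/(2n)$. So Line 3 fails with probability at most $n^2\theta^{t_0}$.

**Failure in Line 4.** Fix an agent $x$ and a coalition $C\not\ni x$. Let $\rho=\rho(x,C)$ be the first time at which both of the following hold, or $t_0$ if there is no such time:

- $C$ has exactly one active member.
- $x$ is inactive, or is the only active member of $[x]$.

If $x$ is the only active member of $[x]$, she is never processed in Line 4. If she is inactive, each later auction has probability $1/(2n)$ of preventing the group of $C$ from fitting her. Indeed, she is the top bidder with probability $1/n$. The answer is then determined by $T_t\cap[x]$, and the active member of $C$ joins $T_t$ by an independent fair coin.

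So if Line 3 passes, Line 4 can fail only through one of these pairs escaping every such auction. The total probability of this is at most $\sum_{x,C}\mathbb E\,\theta^{t_0-\rho(x,C)}$.

After $s$ auctions, at most $D_s$ coalitions have several active members, and those members number at most $2D_s$. Thus $\sum_{x,C}\Pr[\rho>s]\le3n\,\mathbb ED_s\le3n^2\theta^s$. By telescoping,
$$\theta^{t_0-\rho}=\theta^{t_0}+\sum_{s<t_0}\mathbb I[\rho>s]\,(1-\theta)\,\theta^{t_0-s-1}.$$
It follows that
$$\sum_{x,C}\mathbb E\,\theta^{t_0-\rho(x,C)}\le n^2\theta^{t_0}(1+3t_0/n).$$

Since $n^2\theta^{t_0}\le(\ln n)^{-2}$, an attempt fails with probability $O(1/\log n)$. The expected number of auctions is therefore $t_0(1+O(1/\log n))=4n\ln n+O(n\log\log n)$. Finally, $4\ln2<2.78$. ∎

### A.3 Proof of Theorem 5.2 for $K=1$

The agents with the two highest values form a uniformly random ordered pair. By Lemma 3.1, $\mathcal A(T)$ is positive with probability
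$$F(T)=\sum_{C\in\mathcal S^*}\left(\frac{|C\setminus T|}{n}\,\mathbb I[C\cap T\ne\varnothing]+\frac{|C\cap T|\,(|C|-1)}{n(n-1)}\right).$$

Write $k_i=|[i]|$. Then $F(\{i\})=(k_i-1)/(n-1)$. If $k_i=1$, then $\hat k_i=1$. Otherwise, Chernoff's bound shows that $\hat k_i\in[k_i/2,2k_i]$ except with probability $2n^{-2}$. So, except with probability $2/n$, every $i$ satisfies
$$\frac1{8k_i}\le a_i\le\frac1{2k_i}.$$
Condition on such an outcome of Line 1.

In terms of the indicators $\beta_l$, the function $F(T)$ equals an affine function minus
$$\frac1n\sum_{C\in\mathcal S^*}|C|\prod_{l\in C}(1-\beta_l).$$
For $i\ne j$, let $X_{ij}=Y(\beta_i-a_i)(\beta_j-a_j)$ and $u=\sqrt{a_ia_j}/(32n)$. Only terms of $F$ that involve both $\beta_i$ and $\beta_j$ contribute to $\mathbb EX_{ij}$. Hence $\mathbb EX_{ij}=0$ if $[i]\ne[j]$. If $i$ and $j$ lie in the same coalition $C$, then
$$\mathbb EX_{ij}=-\frac{|C|}n\,a_ia_j\prod_{l\in C}(1-a_l)\le-2u,$$
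because the product is at least $1/2$ and $|C|\sqrt{a_ia_j}\ge1/8$.

We also have $|X_{ij}|\le1$, $\mathrm{Var}(X_{ij})\le a_ia_j$ and $u\le a_ia_j/4$. By Bernstein's inequality, the average of $t=\lceil10^4n^2\ln n\rceil$ copies differs from its mean by $u$ or more with probability at most
$$2\exp\left(-\frac{tu^2}{2a_ia_j+4u/3}\right)\le2\exp\left(-\frac t{3072\,n^2}\right)\le2n^{-3}.$$
By a union bound, Line 3 classifies every pair correctly except with probability $1/n$. The algorithm uses $O(n^2\log n)$ auctions and errs with probability at most $3/n$. ∎
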